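# THE OPTIMAL TREE-INDEPENDENT RATE OF DECOMPOSITION FOR STRONGLY MONOTONE SEMIALGEBRAIC MULTISTAGE STOCHASTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a $T$-stage stochastic variational inequality can be solved by decomposition when the bound must hold on every finite scenario tree. The constraints are stagewise. The scenario mappings left after eliminating the last stage are strongly monotone, Lipschitz continuous and semialgebraic, with uniform constants. A nested projection semismooth Newton algorithm reaches accuracy $\varepsilon$ in
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log^{(T)}(1/\varepsilon)}$$
parallel rounds of scenario subproblems, where $\log^{(T)}$ is the $T$-fold iterated logarithm. This gives global R-superlinear convergence, uniformly over trees and without strict complementarity. No randomized method that learns the scenario mappings only through local evaluations or proximal subproblems does better, even in the leading constant. The mean number of subproblems per scenario is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, and this order is optimal in the same model for every $T\ge2$. Under independent uniform perturbations of size $\sigma$ at the nodes, a different step schedule lowers the expectation of this number to $\log_2\log(1/\varepsilon)+O(\log(2/\sigma))$.

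**Key words.** multistage stochastic variational inequalities, semismooth Newton, decomposition, superlinear convergence, oracle complexity, smoothed analysis

**AMS subject classifications.** 90C15, 90C33, 90C60

## 1. Introduction.

Let $\Xi_\nu$ be a set of $\nu$ scenarios with probabilities $p(\xi)>0$, arranged as the leaves of a tree. The root is at stage 1 and all leaves are at stage $T\ge2$. Put $d=T-1$, and call the vertices at stages $1,\dots,d$ *nodes*. For a node $u$, let $t(u)$ be its stage, $\Xi_u$ the set of scenarios below it, and $\mathbb E_u$ the expectation conditional on $\Xi_u$.

A *policy* $x$ assigns a vector $x_u\in\mathbb R^{n_{t(u)}}$ to each node. We write $x(\xi)\in\mathbb R^n$, $n=n_1+\dots+n_d$, for its values along the path to $\xi$. We study the $T$-stage stochastic variational inequality (SVI) [14]

$$-\mathbb E_u[G_{t(u)}(x(\xi),y(\xi),\xi)]\in\mathcal N_{D_u}(x_u)\quad\text{for every node }u,\tag{1.1}$$

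$$-F(x(\xi),y(\xi),\xi)\in\mathcal N_{Y(\xi)}(y(\xi))\quad\text{for every }\xi\in\Xi_\nu,\tag{1.2}$$

where

- $G=(G_1,\dots,G_d)$ takes values in $\mathbb R^n$, and $F$ takes values in $\mathbb R^m$;
- $D_u\subseteq\mathbb R^{n_{t(u)}}$ and $Y(\xi)\subseteq\mathbb R^m$ are nonempty, closed and convex, and $\mathcal N$ denotes the normal cone.

Affine mappings and nonnegative orthants give the multistage stochastic linear complementarity problem (SLCP) [13].

Following Wang and Chen [17], we select a solution $\hat y(x,\xi)$ of the last stage problem for each $x\in\mathbb R^n$, and we define the *scenario mapping* $\hat G(x,\xi)=G(x,\hat y(x,\xi),\xi)$. It then suffices to solve

$$-\mathbb E_u[\hat G_{t(u)}(x(\xi),\xi)]\in\mathcal N_{D_u}(x_u)\quad\text{for every node }u.\tag{1.3}$$

The standard decomposition method for multistage SVIs is the progressive hedging algorithm (PHA). Rockafellar and Sun [13] proved its convergence for monotone problems, with a linear rate in the affine case. The recent variable-metric version in [19] is locally R-linear. The progressive decoupling method in [4] can become locally superlinear when a proximal parameter tends to infinity, but its subproblem then couples the scenarios.

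For $T=2$, Wang and Chen [17] obtained global and superlinear convergence with a projection semismooth Newton algorithm (PSNA). Their iteration counts hardly move as $\nu$ grows. Their theorems, however, concern one fixed sample. Each scenario contributes its own kinks, so the neighborhood in which the usual Newton estimate applies can shrink as $\nu$ grows.

Other results on semismooth Newton methods do not close this gap. The mesh-independence principle in [8] assumes strict complementarity. The global rates in [2] are sublinear or linear, and the superlinear phase there is asymptotic. We therefore ask whether decomposition can converge superlinearly uniformly over all scenario trees, and what the best such rate is for $T$ stages.

We measure cost as follows. In a *query* to scenario $\xi$, a method chooses a maximal monotone operator $\mathcal A$ on $\mathbb R^n$. It receives the solution $x$ of

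$$0\in\hat G(x,\xi)+\mathcal A(x),\tag{1.4}$$

which exists and is unique under our assumptions. It also receives the germ of $\hat G(\cdot,\xi)$ at $x$, and hence the value and all generalized derivatives there. If $\mathcal A$ is the normal cone to a single point, this is the evaluation used by PSNA. If $\mathcal A$ is a normal cone plus an affine proximal term, it is the subproblem of PHA applied to (1.3).

A *decomposition method* knows the tree, the probabilities and the sets $D_u$, and learns $\hat G$ only through queries. It may be randomized, and its other computations are unrestricted. In one *round*, each scenario is queried at most once. The *work* is $\sum_\xi p(\xi)\cdot(\text{number of queries to }\xi)$.

Our results concern scenario mappings that are strongly monotone, Lipschitz continuous and semialgebraic with uniform constants, on semialgebraic sets $D_u$ (Assumption 2.1).

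1. The optimal worst-case number of rounds for accuracy $\varepsilon$ is
$$(1+o(1))\log(1/\varepsilon)/\log^{(T)}(1/\varepsilon)$$
(Theorems 3.2 and 4.2). The leading term does not depend on the dimension or the condition number. The error after $k$ rounds is at most $k^{-(1-o(1))k}$ for two stages, $(\log k)^{-(1-o(1))k}$ for three stages, and so on (Corollary 3.3).
2. The optimal worst-case work has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for every $T\ge2$ (Theorems 3.2 and 4.3). One algorithm attains both bounds.
3. After independent uniform perturbations of size $\sigma$ at the nodes, expected work $\log_2\log(1/\varepsilon)+O(\log(2/\sigma))$ suffices. Perturbed piecewise affine problems with polyhedral constraints are solved exactly with expected work $\log_2\log(3\nu)+O(\log(2/\sigma))$ (Theorem 5.3).

The algorithm takes a Newton step on the whole tree and then repairs, recursively, the subtrees on which the step failed. The analysis rests on a bound for the Newton remainder summed over all length scales. This bound is uniform in the scenario, so it survives conditional expectation. It is a quantitative form of the theorem of Bolte, Daniilidis and Lewis [3] that tame functions are semismooth, and like their proof it argues along selected curves. For scalar convex equations, Radzik [11] already charged slow Newton steps to the change in the derivative.

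We also use several known devices: normal maps [12], elimination on trees [16], a contraction as a safeguard for Newton steps [1], and nonlinear elimination of badly behaved variables [9]. The lower bounds use the idea of a hidden sequential chain, as in [10]. The perturbation model is in the spirit of [15].

Section 2 proves tree-independent estimates for (1.3). Section 3 presents the algorithm and its rates. Section 4 constructs the SLCPs that give the lower bounds, section 5 treats perturbed problems, and section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\partial$ is Clarke's generalized Jacobian, and $s_+=\max\{s,0\}$. The logarithm is natural, and $\log^{(k)}$ is its $k$-fold iterate. We write $w\preceq u$ if $w$ is $u$ or an ancestor of $u$. The product of the sets $D_u$ along the path to $\xi$ is $D(\xi)$, and $\Pi_\xi$ is the projection onto it. For a policy, $\|x\|_\infty=\max_\xi\|x(\xi)\|$.

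## 2. Properties of problem (1.3).

A set has *complexity at most* $\chi$ if it is a Boolean combination of at most $\chi$ polynomial inequalities of degree at most $\chi$, with arbitrary real coefficients. The complexity of a mapping is that of its graph. Fix $T$, positive integers $n_1,\dots,n_d,\chi$, and numbers $0<\mu<L$.

ASSUMPTION 2.1. *For every $\xi\in\Xi_\nu$:*

*(i) $\hat G(\cdot,\xi)$ is $\mu$-strongly monotone and $L$-Lipschitz continuous on $\mathbb R^n$;*

*(ii) $\hat G(\cdot,\xi)$ and $D(\xi)$ have complexity at most $\chi$;*

*(iii) $0\in D(\xi)$ and $\|\hat G(0,\xi)\|\le L$.*

Let $\mathcal P$ be the class of all such problems, over all finite $T$-stage trees and all probabilities. A *constant* depends only on $T,n_1,\dots,n_d,\mu,L,\chi$. The letter $C$ denotes constants, and "bounded" means bounded by a constant. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over $\mathcal P$.

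*Remark 2.1.* Condition (iii) is a normalization. It is obtained by moving any feasible starting policy to the origin and rescaling the variables.

Conditions (i) and (ii) hold, for suitable $L$ and $\chi$, if $(G,F)(\cdot,\cdot,\xi)$ is $\mu$-strongly monotone and $L_0$-Lipschitz and all data have uniformly bounded complexity. Indeed, $\hat y(\cdot,\xi)$ is then $L_0/\mu$-Lipschitz. Two last stage solutions satisfy $(y-y')^\top(F(x,y,\xi)-F(x',y',\xi))\le0$, which gives strong monotonicity of $\hat G$. Fact (S1) below gives (ii).

Thus uniformly strongly monotone SLCPs with uniformly bounded matrices are covered. As in [17, Remark 4.3], condition (i) can also hold when (1.1)–(1.2) is not monotone.

Put $\alpha=\mu/L^2$ and $q=(1-\mu^2/L^2)^{1/2}\in(0,1)$. Define

$$\Gamma(z,\xi)=\Pi_\xi z-\alpha\hat G(\Pi_\xi z,\xi),\qquad \mathcal J(z,\xi)=\{(I-\alpha V)P:\ V\in\partial\hat G(\Pi_\xi z,\xi),\ P\in\partial\Pi_\xi(z)\}.$$

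Since $1-2\alpha\mu+\alpha^2L^2=q^2$, the mapping $\Gamma(\cdot,\xi)$ is $q$-Lipschitz, and $\|J\|\le q$ for all $J\in\mathcal J(z,\xi)$. A policy $x$ solves (1.3) if and only if $x_u=\Pi_{D_u}z_u$ for a policy $z$ satisfying

$$z_u=\mathbb E_u[\Gamma_{t(u)}(z(\xi),\xi)]\tag{2.1}$$

at every node.

We use three known facts. The first two are in [7, Chapters 2, 3, 6 and 7], and their uniformity follows by treating the polynomial coefficients as extra variables.

- **(S1)** A set defined by a fixed first-order formula from real parameters and sets of bounded complexity has bounded complexity. A set-valued mapping of bounded complexity with nonempty values has a selection of bounded complexity.
- **(S2)** For a mapping of bounded complexity on $(0,\infty)$, one can remove a bounded number of points so that, on each remaining interval, its coordinates are $C^1$ and monotone.
- **(S3)** Let $f$ be Lipschitz and semialgebraic, and let $\gamma$ be a locally Lipschitz curve. For almost every $r$, we have $(f\circ\gamma)'(r)=V\gamma'(r)$ for all $V\in\partial f(\gamma(r))$. This is [6, Theorem 5.8] applied to each component, together with [5, Proposition 2.6.2].

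By (S1), $\Gamma(\cdot,\xi)$ and $\mathcal J(\cdot,\xi)$ have bounded complexity. Applying (S3) twice gives, for almost every $r$,

$$\tfrac{d}{dr}\Gamma(\gamma(r),\xi)=J\gamma'(r)\quad\text{for all }J\in\mathcal J(\gamma(r),\xi).\tag{2.2}$$

Define the largest Newton remainder within radius $r$ of $\bar z$ by

$$\rho(r;\bar z,\xi)=\sup\{\|\Gamma(z,\xi)-\Gamma(\bar z,\xi)-J(z-\bar z)\|:\ \|z-\bar z\|\le r,\ J\in\mathcal J(z,\xi)\}.$$

It is nondecreasing in $r$ and at most $2r$. Semismoothness gives $\rho(r)/r\to0$, but not uniformly in $\bar z$ and $\xi$. The following bound is uniform.

PROPOSITION 2.2. *Under Assumption 2.1, there is a constant $B$ such that, for all $\bar z$, all $\xi$, and all positive sequences with $r_{j+1}\le r_j/2$,*

$$\sum_j\frac{\rho(r_j;\bar z,\xi)}{r_j}\le B.$$

*Proof.* We suppress $\bar z$ and $\xi$. By (S1), there are mappings $h(r)$ and $J(r)$ of bounded complexity, with $\|h(r)\|\le1$ and $J(r)\in\mathcal J(\bar z+rh(r))$, whose remainder is at least $\rho(r)/2$. Put
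$$g(r)=\frac{\Gamma(\bar z+rh(r))-\Gamma(\bar z)}{r}.$$
Then $\|g\|\le1$ and $\rho(r)\le2r\|g(r)-J(r)h(r)\|$.

By (S2), the $2n$ coordinates of $(g,h)$ are $C^1$ and monotone on each of a bounded number $N$ of intervals, which cover $(0,\infty)$ up to finitely many points. These coordinates lie in $[-1,1]$, so $\int_0^\infty(\|g'\|+\|h'\|)\,dr\le4nN$.

On each interval, (2.2) gives $(rg)'=J\,(rh)'$ almost everywhere. That is, $g-Jh=r(Jh'-g')$. Hence

$$\int_0^\infty\frac{\rho(r)}{r^2}\,dr\le2\int_0^\infty(\|g'\|+\|h'\|)\,dr\le8nN.$$

Finally, $\rho(r_j)/r_j\le2\int_{r_j}^{2r_j}\rho(r)r^{-2}dr$, and the intervals $(r_j,2r_j)$ are disjoint. Take $B=16nN$. ∎

Next we study subtrees. For a node $v$, let $\mathcal T_v=\{u: v\preceq u\}$. The values of $z$ at the proper ancestors of $v$ form the *history* of $v$. The *subproblem at $v$* consists of the equations (2.1) for $u\in\mathcal T_v$, with the history held fixed. We write it as $z=\Phi_v(z)$.

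An error or residual $e$ on $\mathcal T_v$ is extended by zero on the history. Thus $e(\xi)\in\mathbb R^n$ is defined for $\xi\in\Xi_v$, and $\|e\|_\infty$ is the maximum over these $\xi$. For $R:\Xi_v\to\mathbb R^n$ and $u\in\mathcal T_v$, put

$$M_u(R)=\max\{\mathbb E_w\|R\|:\ v\preceq w\preceq u\}.$$

We have $\|e\|_\infty=\max_uM_u(e)$, because $e(\xi)$ is constant below each node of stage $d$. By the tower property,

$$\|f(\xi)\|\le\sum_{w\in\mathcal T_v:\ \xi\in\Xi_w}\mathbb E_w\|R\|\ \text{ on }\Xi_v\quad\Longrightarrow\quad M_u(f)\le d\,M_u(R)\ \text{ on }\mathcal T_v.\tag{2.3}$$

For the rest of the paper, $c=d\,2^d(1-q)^{-2d}$. Note that $c\ge2d$.

LEMMA 2.3. *Under Assumption 2.1, the subproblem at $v$ has a unique solution $z^v$ for each history, and*
$$\|\Phi_v^k(z)-z^v\|_\infty\le c\,q^{k/2}\|z-z^v\|_\infty.$$

*Proof.* Define
$$|e|_u^2=\mathbb E_u\sum_{t\ge t(u)}\|e_t(\xi)\|^2,\qquad \|e\|_*^2=\max_{u\in\mathcal T_v}(1-q)^{t(u)}|e|_u^2.$$
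For $e=z-z'$, Jensen's inequality gives

$$|\Phi_v(z)-\Phi_v(z')|_u^2\le q^2\,\mathbb E_u\|e\|^2\le q^2\sum_{v\preceq w\preceq u}|e|_w^2\le q^2(1-q)^{-t(u)}\|e\|_*^2\sum_{j\ge0}(1-q)^j.$$

The last sum equals $1/q$, so $\Phi_v$ is a $\sqrt q$-contraction in $\|\cdot\|_*$. To finish, note that $\|e\|_*^2\le\|e\|_\infty^2\le d(1-q)^{-d}\|e\|_*^2$. ∎

In particular, (2.1) has a unique solution $z^*$, and (1.3) has a unique solution $x^*$.

LEMMA 2.4. *Suppose that $\|J(\xi)\|\le q$ on $\Xi_v$. Then the linear system*

$$e_u=\mathbb E_u[(J(\xi)e(\xi)+R(\xi))_{t(u)}],\qquad u\in\mathcal T_v,\tag{2.4}$$

*has a unique solution. It can be computed with $O(n^3)$ operations per vertex, and it satisfies $M_u(e)\le c\,M_u(R)$ for all $u\in\mathcal T_v$.*

*Proof.* By backward induction, we construct for each node $u$ of stage $t$ a matrix $A_u$ and a vector $b_u$ with
$$\|A_u\|\le q,\qquad\|b_u\|\le(1-q)^{t-d}\,\mathbb E_u\|R\|,$$
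and with the following property. If the first $t$ blocks of $e(\xi)$ are set to $h$ on $\Xi_u$, then the equations at the proper descendants of $u$ have a unique solution. For that solution, the first $t$ blocks of $\mathbb E_u[Je+R]$ equal $A_uh+b_u$.

For $t=d$, take $A_u=\mathbb E_uJ$ and $b_u=\mathbb E_uR$. Given $A_u$ and $b_u$, split $h=(h',e_u)$, and split $A_u=(A^{ij})$ and $b_u=(b^1,b^2)$ accordingly. The equation at $u$ is equivalent to

$$e_u=(I-A^{22})^{-1}(A^{21}h'+b^2).\tag{2.5}$$

After substitution, the first $t-1$ blocks become $S_uh'+b'_u$, where
$$S_u=A^{11}+A^{12}(I-A^{22})^{-1}A^{21},\qquad b_u'=b^1+A^{12}(I-A^{22})^{-1}b^2.$$
Clearly $\|b_u'\|\le\|b_u\|/(1-q)$. For $k=(I-A^{22})^{-1}A^{21}h'$, we have $A_u(h',k)=(S_uh',k)$. Therefore $\|S_uh'\|^2+\|k\|^2\le q^2(\|h'\|^2+\|k\|^2)$, and so $\|S_u\|\le q$. Averaging $(S_u,b'_u)$ over the children of a node, with their conditional probabilities, gives the pair for that node.

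Now apply (2.5) forward from $v$, where $h'=0$. This gives the unique solution, and
$$\|e_u\|\le(1-q)^{-1}\sum_{v\preceq w\prec u}\|e_w\|+(1-q)^{-d}\,\mathbb E_u\|R\|.$$
Induction along the path to $\xi$ yields $\|e(\xi)\|\le2^d(1-q)^{-2d}\sum_w\mathbb E_w\|R\|$, where $w$ runs over the nodes of $\mathcal T_v$ on that path. The estimate follows from (2.3). ∎

PROPOSITION 2.5. *Under Assumption 2.1, let $e=z-z^v$ and $Q=z-\Phi_v(z)$ on $\mathcal T_v$.*

*(i) For all $u\in\mathcal T_v$, we have $M_u(e)\le cM_u(Q)$ and $M_u(Q)\le cM_u(e)$.*

*(ii) Changing the history of $v$ by a vector $h$ changes $z^v$ on $\mathcal T_v$ by at most $c\|h\|$ in $\|\cdot\|_\infty$.*

*Proof.* For any two points, $\Gamma(z,\xi)-\Gamma(z',\xi)=S(z-z')$ for some matrix $S$ of rank at most one with $\|S\|\le q$. With these secant matrices, $e$ solves (2.4) with $R(\xi)=Q(\xi)$. Lemma 2.4 gives the first inequality in (i). The same equation gives $\|Q_w\|\le2\mathbb E_w\|e\|$, and (2.3) gives the second.

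In (ii), the difference of the two solutions solves (2.4) with secant matrices $S(\xi)$ and $R(\xi)=S(\xi)(h,0)$. ∎

At $z=0$, Assumption 2.1(iii) gives $\|Q_u\|\le1$ at every node. Hence $\|z^*\|_\infty\le c\sqrt d\le r_0:=2cn$.

## 3. The nested projection semismooth Newton algorithm.

The nested projection semismooth Newton algorithm (NPSNA) maintains a policy $z$. For every scenario it stores $\Gamma(z(\xi),\xi)$ and a matrix $J(\xi)\in\mathcal J(z(\xi),\xi)$. Whenever $z$ is updated on $\mathcal T_v$, each scenario in $\Xi_v$ is queried once, at $\Pi_\xi z(\xi)$, to refresh these data.

Two procedures call each other. A call with arguments $v$ and $r$ is *valid* if $\|z-z^v\|_\infty\le r$ on $\mathcal T_v$ when it begins.

**Algorithm 3.1. NPSNA**

**Main.** Set $z=0$ and query all scenarios. Call Reduce$(\text{root},r_0,r_0/\varepsilon)$. Return $x_u=\Pi_{D_u}z_u$.

**Reduce$(v,r,\Lambda)$.** Set
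$$\tau=\max\Big\{2,\ \frac{\log\Lambda}{[\log(2+\log\Lambda)]^3}\Big\}.$$
For $j=0,\dots,\lceil\log\Lambda/\log\tau\rceil-1$, call Cycle$(v,r\tau^{-j},\tau)$.

**Cycle$(v,r,\tau)$.**

Step 1: Replace $z$ on $\mathcal T_v$ by the solution $z^+$ of the Newton system
$$z_u^+=\mathbb E_u\big[\big(\Gamma(z(\xi),\xi)+J(\xi)(z^+(\xi)-z(\xi))\big)_{t(u)}\big],\qquad u\in\mathcal T_v.\tag{3.1}$$

Step 2: Set $\delta=1/(3c^2\tau)$ and $Q=z-\Phi_v(z)$. Mark each $u\in\mathcal T_v$ with $\mathbb E_u\|Q\|>\delta r$.

Step 3: If $v$ is marked, perform $k_\tau=\lceil2\log(2c^2\tau)/\log(1/q)\rceil$ projection iterations $z\leftarrow\Phi_v(z)$.

Step 4: If $v$ is not marked, call Reduce$(u,3cr,9c^3\tau)$ in parallel for all marked nodes $u$ that have no marked proper ancestor.

Marks are local to a cycle. System (3.1) has the form (2.4) in $z^+-z$, so one backward and one forward sweep solve it. The calls in Step 4 act on disjoint subtrees at later stages, so the recursion is finite. The algorithm does not need to know $\chi$ or $B$.

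LEMMA 3.1. *Suppose that Assumption 2.1 holds. A valid call Cycle$(v,r,\tau)$ with $\tau\ge2$ makes only valid calls and ends with $\|z-z^v\|_\infty\le r/\tau$. A valid call Reduce$(v,r,\Lambda)$ with $\Lambda>1$ ends with error at most $r/\Lambda$.*

*Moreover, let $\pi$ be the probability, conditional on $\Xi_v$, that a scenario lies below a node marked in Step 2 of the cycle. Then*

$$\pi\le3c^4\tau\ \mathbb E_v\Big[\frac{\rho(r;z^v(\xi),\xi)}{r}\Big].\tag{3.2}$$

*Proof.* We use backward induction on $t(v)$. The assertion for Reduce at $v$ follows from that for Cycle at $v$.

Subtracting the equations for $z^v$ from (3.1) shows that $e=z^+-z^v$ solves (2.4) with
$$R(\xi)=\Gamma(z(\xi),\xi)-\Gamma(z^v(\xi),\xi)-J(\xi)(z(\xi)-z^v(\xi)).$$
By validity, $\|R(\xi)\|\le\rho(r;z^v(\xi),\xi)\le2r$. Hence $\|e\|_\infty\le2cr$.

If $v$ is marked, Lemma 2.3 bounds the final error by $2c^2q^{k_\tau/2}r\le r/\tau$.

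Suppose that $v$ is not marked. If no node on the path from $v$ to $w$ is marked, Proposition 2.5(i) gives

$$\mathbb E_w\|e\|\le cM_w(Q)\le c\delta r.\tag{3.3}$$

Taking $w$ at stage $d$ shows that a scenario below no marked node has error at most $c\delta r\le r/\tau$.

Now let $u$ be called in Step 4. By (3.3) at its parent, the history of $u$ differs from the one prescribed by $z^v$ by at most $c\delta r$. Proposition 2.5(ii) gives $\|z^u-z^v\|_\infty\le c^2\delta r$ on $\mathcal T_u$. The call therefore starts with error at most $2cr+c^2\delta r\le3cr$, so it is valid. By induction, it ends within $3cr/(9c^3\tau)=\delta r$ of $z^u$. For $\xi\in\Xi_u$, the final error relative to $z^v$ is at most
$$c\delta r+c^2\delta r+\delta r\le3c^2\delta r=r/\tau.$$

It remains to prove (3.2). A marked node $u$ satisfies $\delta r<M_u(Q)\le c^2M_u(R)$. So there is a node $w$ with $v\preceq w\preceq u$ and $\mathbb E_w\|R\|>\delta r/c^2$. The $\preceq$-minimal nodes of $\mathcal T_v$ satisfying this last inequality have disjoint scenario sets. Summing over them gives $\pi\delta r/c^2\le\mathbb E_v\|R\|$, which implies (3.2). ∎

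THEOREM 3.2. *For every problem satisfying Assumption 2.1, NPSNA returns a feasible policy with $\|x-x^*\|_\infty\le\varepsilon$. As $\varepsilon\to0$, uniformly over $\mathcal P$,*

$$\text{rounds}\le(1+o(1))\frac{\log(1/\varepsilon)}{\log^{(T)}(1/\varepsilon)},\qquad\text{work}\le(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*Proof.* The accuracy follows from Lemma 3.1 and the nonexpansiveness of projections.

Consider a valid call Reduce$(v,r,\Lambda)$, and let $\pi_j$ be the probability in (3.2) for its $j$th cycle. The solution $z^v$ stays fixed during the call, and the radii decrease by the factor $\tau\ge2$. Applying Proposition 2.2 to each scenario and taking expectations, we get

$$\sum_j\pi_j\le3c^4B\tau.\tag{3.4}$$

If $v$ itself is marked, then $\pi_j=1$. Thus at most $3c^4B\tau$ of these cycles execute Step 3.

Let $N_k(\Lambda)$ be the supremum of the number of rounds over all problems in $\mathcal P$ and all valid calls Reduce$(v,r,\Lambda)$ with $t(v)\ge T-k$. Put $N_0=0$. Since the calls in Step 4 run in parallel,

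$$N_k(\Lambda)\le\Big\lceil\frac{\log\Lambda}{\log\tau}\Big\rceil\big(1+N_{k-1}(9c^3\tau)\big)+3c^4B\tau k_\tau.\tag{3.5}$$

As $\Lambda\to\infty$, we have $\log\tau\sim\log^{(2)}\Lambda$ and $\tau k_\tau=o(\log\Lambda/\log^{(2)}\Lambda)$. We claim that

$$N_k(\Lambda)\le(1+o(1))\frac{\log\Lambda}{\log^{(k+1)}\Lambda},\qquad k=1,\dots,d.\tag{3.6}$$

For $k=1$, this is immediate from (3.5). For $k\ge2$, put $\Lambda'=9c^3\tau$. Then $\log\Lambda'\sim\log^{(2)}\Lambda$ and $\log^{(k)}\Lambda'\sim\log^{(k+1)}\Lambda$. By induction,
$$1+N_{k-1}(\Lambda')\le(1+o(1))\frac{\log^{(2)}\Lambda}{\log^{(k+1)}\Lambda}.$$
Substitution into (3.5) proves (3.6). Taking $k=d$ and $\Lambda=r_0/\varepsilon$ gives the bound on rounds.

By (3.5), each $N_k$ is bounded on bounded ranges of $\Lambda$. Together with (3.6), this shows that Steps 3 and 4 of any valid cycle use at most $C\log\tau$ rounds. They query only scenarios below marked nodes. Hence

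$$\text{the work of a valid cycle at the root is at most }1+C\pi\log\tau.\tag{3.7}$$

By (3.4), the total work is at most $1+\lceil\log\Lambda/\log\tau\rceil+C\tau\log\tau$. This is $(1+o(1))\log\Lambda/\log^{(2)}\Lambda$. ∎

The accuracy need not be fixed in advance.

COROLLARY 3.3. *Suppose that Assumption 2.1 holds. Starting from $z=0$, call Reduce$(\mathrm{root},r_{i-1},\Lambda_i)$ for $i=1,2,\dots$, where $\log\Lambda_i=\exp(\sqrt i)$ and $r_i=r_{i-1}/\Lambda_i$. Let $x^k$ be the projected output of the last call completed within $k$ rounds. Then, uniformly over $\mathcal P$,*

$$\|x^k-x^*\|_\infty\le\exp\big(-(1-o(1))\,k\log^{(T-1)}k\big)\qquad\text{as }k\to\infty.$$

*Proof.* Put $S_i=\sum_{l\le i}\log\Lambda_l$. Then $S_{i+1}\sim S_i$ and $\log S_i\sim\sqrt i$. For fixed $\eta\in(0,1)$, the calls with $l\le(1-\eta)i$ use $o(S_i/\log S_i)$ rounds in total. Apply (3.6) to the remaining calls and let $\eta\to0$. This shows that the first $i+1$ calls use at most $(1+o(1))S_i/\log^{(d)}S_i$ rounds.

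If call $i$ is the last one completed, this quantity is at least $k$. Hence $S_i\ge(1-o(1))k\log^{(d)}k$. The error is at most $r_0\exp(-S_i)$. ∎

## 4. A multistage SLCP and lower bounds.

We construct problems whose first stage solution encodes $\nu$ hidden digits, one for each scenario. Scenario $i$ reveals its digit only in a small cube, and the position of that cube determines all earlier digits.

We take $n_t=1$ and $D_u=\mathbb R_+$. For larger $n_t$, add coordinates on which $\hat G$ acts as the identity.

Choose integers $\nu=\nu_1\ge\dots\ge\nu_d\ge\nu_{d+1}=1$, each divisible by the next. Consider the tree in which every vertex of stage $t$ has $\nu_t$ scenarios below it, and give all scenarios equal probability. Number them $1,\dots,\nu$ so that each $\Xi_u$ is an interval. For $i\ge2$, let $t_i$ be the stage of the last common ancestor of $i-1$ and $i$.

Fix a small constant $\lambda\in(0,1/(2d))$ and an integer $\beta\ge2$. Put

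$$\Delta=13\lambda^{-d-2},\qquad b_1=1/\beta,\qquad b_i=\frac{b_{i-1}}{\Delta\beta\nu_{t_i}}\quad(i\ge2).$$

Let $s\in\{0,\dots,\beta-1\}^\nu$. For scenario $i$, with ancestors $u_1,\dots,u_d$, define $\gamma_i\in\mathbb R^d$ and $g_i:\mathbb R^d\to\mathbb R$ by

$$\gamma_{it}=\frac{\lambda^{d-t+1}}{\nu_t}\sum_{j\in\Xi_{u_t},\ j<i}s_jb_j,$$

$$g_i(x)=\Big(s_ib_i-\lambda^2\sum_{t=1}^d\big[(\gamma_{it}-x_t)_++(x_t-\gamma_{it}-2\beta b_i)_+\big]\Big)_+.$$

The scenario mapping is

$$\hat G(x,i)=x-\lambda\,(x_2,\dots,x_d,g_i(x)).\tag{4.1}$$

This mapping comes from an SLCP. Take last stage variables $y=(y_0,y^-,y^+)\in\mathbb R_+^{2d+1}$, set $G=x-\lambda(x_2,\dots,x_d,y_0)$, and let (1.2) be

$$\begin{aligned}0&\le y_t^-\perp y_t^--\lambda(\gamma_{it}-x_t)\ge0,\\ 0&\le y_t^+\perp y_t^+-\lambda(x_t-\gamma_{it}-2\beta b_i)\ge0,\\ 0&\le y_0\perp y_0+\lambda\textstyle\sum_t(y_t^-+y_t^+)-s_ib_i\ge0.\end{aligned}$$

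Then $\hat y_0=g_i(x)$. The matrix of $(G,F)$ is $I+\lambda E$, where $E$ depends only on $d$. It is positive definite for small $\lambda$, and only the constant terms depend on the scenario.

Since $g_i$ is 1-Lipschitz, (4.1) is $(1-2\lambda)$-strongly monotone and $(1+2\lambda)$-Lipschitz. Also $\|\hat G(0,i)\|\le\lambda$. Choose $2\lambda\le(L-\mu)/(L+\mu)$ and multiply the mappings by $(\mu+L)/2$. The problems then lie in $\mathcal P$ whenever $\chi\ge\chi_0$, where $\chi_0$ depends only on $n$. This factor changes neither the solution nor the information available from queries, so we omit it.

Let $U_i$ be the closed cube with center $\gamma_i$ and half-width $3\beta b_i/\lambda^2$. It depends only on $s_1,\dots,s_{i-1}$.

LEMMA 4.1. *(i) The function $g_i$ vanishes outside $U_i$.*

*(ii) Different prefixes $(s_1,\dots,s_{i-1})$ give disjoint cubes $U_i$.*

*(iii) Different strings $s$ give first stage solutions at distance at least $\lambda^db_\nu/(2\nu)$.*

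*Proof.* (i) Outside $U_i$, one bracket in the definition of $g_i$ exceeds $3\beta b_i/\lambda^2-2\beta b_i\ge\beta b_i/\lambda^2$.

(ii) Suppose that $s$ and $s'$ first differ at index $j$. For every index set $I$ containing $j$,

$$\Big|\sum_{l\in I}(s_l-s'_l)b_l\Big|\ge b_j-\beta\sum_{l>j}b_l\ge b_j/2.\tag{4.2}$$

Let $j<i$, and let $t$ be the stage of the last common ancestor of $j$ and $i$. Some $l$ with $j<l\le i$ has $t_l=t$, so $b_i\le b_j/(\Delta\beta\nu_t)$. By (4.2),
$$|\gamma_{it}-\gamma'_{it}|\ge\frac{\lambda^db_j}{2\nu_t}\ge\frac{13\beta b_i}{2\lambda^2}.$$
This exceeds the width of $U_i$.

(iii) Put $x_u^*=\lambda^{d-t+1}\nu_t^{-1}\sum_{j\in\Xi_u}s_jb_j$, where $t=t(u)$. Then $x^*(i)\in\gamma_i+[0,2\beta b_i]^d$, so $g_i(x^*(i))=s_ib_i$. Substitution shows that every conditional expectation in (1.3) vanishes. Since $x^*\ge0$, it is the solution. Now apply (4.2) at the root. ∎

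Consequently, under the condition

$$\lambda^db_\nu>4\nu\varepsilon,\tag{4.3}$$

a given output is within $\varepsilon$ of the first stage solution for at most one string $s$.

Consider a query $\mathcal A$ to scenario $i$. Let $x^0$ solve (1.4) with $g_i$ replaced by zero. This point depends only on $\mathcal A$. Call the query a *hit* if $x^0\in U_i$, and a *miss* otherwise. Lemma 4.1 has two consequences.

- On a miss, $g_i$ vanishes near $x^0$. By uniqueness in (1.4), the answer is the same as for $g_i=0$.
- On a hit, $i$ and $\mathcal A$ determine $s_1,\dots,s_{i-1}$. Together with $s_i$, they determine $g_1,\dots,g_i$.

We say that a method *succeeds* if its first stage output is within $\varepsilon$ of the first stage solution.

THEOREM 4.2. *Let $T\ge2$, $\chi\ge\chi_0$ and $\eta\in(0,1/3)$. For all sufficiently small $\varepsilon$, every randomized decomposition method limited to*
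$$(1-3\eta)\frac{\log(1/\varepsilon)}{\log^{(T)}(1/\varepsilon)}$$
*rounds succeeds with probability less than $1/2$ on some strongly monotone SLCP in $\mathcal P$.*

*Proof.* Put $K=\log(1/\varepsilon)$ and fix $\beta\ge8^{1/\eta}$. In this proof, constants may also depend on $\eta$.

For $2\le t\le d$, let $\nu_t$ be the least power of two that is at least $\log^{(t-1)}K$. Let $\nu$ be the largest multiple of $\nu_2$ not exceeding $(1-\eta)K/\log^{(d)}K$. For large $K$, the divisibility conditions hold, and $\nu\sim(1-\eta)K/\log^{(d)}K$.

We have $\log\nu_t\le1+\log^{(t)}K$ for all $t\le d$. In particular, $\log\nu_t\le2\nu_{t+1}$ for $t<d$. At most $\nu/\nu_{t+1}$ indices $i$ have $t_i=t$. Hence

$$\log\frac1{b_\nu}\le\nu\log(\Delta\beta)+\sum_{t=1}^d\frac{\nu}{\nu_{t+1}}\log\nu_t\le\nu\big(\log^{(d)}K+O(1)\big)\le(1-\eta+o(1))K.$$

Thus (4.3) holds for large $K$. Also, the permitted number $k$ of rounds is at most $(1-\eta)\nu$.

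Fix the random bits of the method. Let $i_j$ be the largest scenario hit during the first $j$ rounds, with $i_j=0$ if there is none. Encode a run by the sequence $i_1\le\dots\le i_k$ and by the digit $s_{i_j}$ for each $j$ with $i_j>i_{j-1}$. The number of codes is at most
$$\binom{\nu+k}{k}\beta^k\le4^\nu\beta^k.$$

The code determines the run. Indeed, suppose that the first $j-1$ rounds and the digits up to index $i_{j-1}$ have been recovered. Then the queries of round $j$ are known. If $i_j>i_{j-1}$, the query to scenario $i_j$ is a hit. Together with the coded digit, it determines all digits up to index $i_j$. In either case, the answers of scenarios $i\le i_j$ can now be computed, and all other queries are misses.

The code therefore determines the output. By (4.3), the method succeeds for at most $4^\nu\beta^k$ of the $\beta^\nu$ strings. This is a fraction at most $4^\nu\beta^{-\eta\nu}\le2^{-\nu}$. Averaging over the random bits gives a string with success probability at most $2^{-\nu}$. ∎

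THEOREM 4.3. *Let $T\ge2$ and $\chi\ge\chi_0$. For all sufficiently small $\varepsilon$, every randomized decomposition method limited to work*
$$\frac{\log(1/\varepsilon)}{64\log\log(1/\varepsilon)}$$
*succeeds with probability less than $1/2$ on some strongly monotone SLCP in $\mathcal P$.*

*Proof.* Take $\beta=32$ and $\nu_1=\dots=\nu_d=\nu=\lceil K/(2\log K)\rceil$, where $K=\log(1/\varepsilon)$. Then
$$\log(1/b_\nu)\le\nu\log(\Delta\beta\nu)=(1/2+o(1))K,$$
so (4.3) holds for large $K$. The method makes at most $N=\lfloor\nu^2/32\rfloor$ queries, which we order sequentially.

All scenarios have the same parent. We may therefore assign $\hat G(\cdot,i)$ to the scenario with label $\varphi(i)$, for a hidden permutation $\varphi$, without changing the solution.

Fix the random bits. Call a hit a *record* if its index $i$ exceeds the indices of all earlier hits. Encode a run with $l$ records by:

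- the $l$ times at which records occur;
- the set of record indices;
- the $l$ digits at these indices;
- the labels $\varphi(i)$ of the other $\nu-l$ indices.

This code determines the run. At a record, the code gives the index $i$ and the digit $s_i$, and the query gives $\varphi(i)$ and all earlier digits. At any other time, the labels and mappings of all indices up to the current record are known. A query to one of these labels can be answered, and a query to any other label is a miss.

The code thus determines $\varphi$ and the output. For a successful run, it also determines $s$. Hence the number of successful pairs $(s,\varphi)$ is at most

$$\sum_l\binom Nl2^\nu\beta^l\nu^{\nu-l}\le(2\nu)^\nu\exp(N\beta/\nu)\le(2\mathrm e\nu)^\nu.$$

There are $\beta^\nu\nu!\ge(32\nu/\mathrm e)^\nu$ pairs in total. The successful fraction is at most $(\mathrm e^2/16)^\nu<2^{-\nu}$. Averaging over the random bits completes the proof. ∎

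*Remark 4.4.* If a method queries every scenario in every round, its work equals its number of rounds. By Theorems 3.2 and 4.2, no such method has work of optimal order when $T\ge3$. This applies to PHA and to Newton's method on the whole of (1.3).

Both lower bounds concern the query model (1.4). They do not apply to a coordinator that reads the scenario data or the last stage vectors $y(\xi)$.

## 5. Randomly perturbed problems.

The problems in section 4 place a kink near the solution at a long sequence of scales. A small perturbation makes this unlikely.

Fix a problem in $\mathcal P$ and $\sigma\in(0,1]$. Let the vectors $a_u$ be independent and uniform on $[-\sigma L,\sigma L]^{n_{t(u)}}$. Consider

$$-\mathbb E_u[\hat G_{t(u)}(x(\xi),\xi)]-a_u\in\mathcal N_{D_u}(x_u)\quad\text{for every node }u.\tag{5.1}$$

We write $\mathbf P$ and $\mathbf E$ for probability and expectation over $a$. In this section, $x^*$ and $z^*$ refer to (5.1).

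The perturbation replaces $\Gamma(z,\xi)$ by $\Gamma(z,\xi)-\alpha a(\xi)$. It preserves Assumption 2.1(i)–(ii) and leaves $\mathcal J$ and $\rho$ unchanged. Condition (iii) was used only to bound the initial error. At $z=0$ we now have $\|Q_u\|\le1+\sqrt n$, so $\|z^*\|_\infty\le r_0$ still holds. The estimates of section 3 therefore apply.

We need the following consequence of Wongkew's tube estimate [18]. Let $Z\subset\mathbb R^n$ be a Lebesgue null set of bounded complexity, and let $0<r\le r'$. Then the points of a ball of radius $r'$ that lie within distance $r$ of $Z$ have volume at most $Cr(r')^{n-1}$. The estimate applies because $Z$ lies in the zero set of the product of the nonzero polynomials describing it.

LEMMA 5.1. *For every scenario $\xi$, every $r>0$, and every fixed null set $Z\subset\mathbb R^n$ of bounded complexity,*
$$\mathbf P\big(\operatorname{dist}(z^*(\xi),Z)\le r\big)\le Cr/\sigma.$$

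*Proof.* The difference between the perturbed and unperturbed solutions solves (2.4), with secant matrices and $R(\xi)=-\alpha a(\xi)$. Hence $z^*(\xi)$ lies in a fixed ball of radius $c\sqrt n\,\sigma$.

Condition on all $a_u$ with $u$ off the path $u_1,\dots,u_d$ to $\xi$. For $\zeta\in\mathbb R^n$, let $z^\zeta$ be the policy that equals $\zeta$ on this path and solves the perturbed subproblems branching off it. This policy does not depend on $a(\xi)$. By Proposition 2.5(ii),
$$\|z^\zeta-z^{\zeta'}\|_\infty\le(1+c)\|\zeta-\zeta'\|.$$
Define the $C$-Lipschitz mapping $\Psi:\mathbb R^n\to\mathbb R^n$ by
$$\Psi_t(\zeta)=\alpha^{-1}\big(\mathbb E_{u_t}[\Gamma_t(z^\zeta(\cdot),\cdot)]-\zeta_t\big),\qquad t=1,\dots,d.$$

The equations on the path say that $a(\xi)=\Psi(z^*(\xi))$. So, for a Borel set $E$, the conditional probability that $z^*(\xi)\in E$ is at most
$$\frac{\operatorname{vol}\Psi(E)}{(2\sigma L)^n}\le C\sigma^{-n}\operatorname{vol}E.$$
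The tube estimate now proves the lemma for $r\le\sigma$. For $r>\sigma$ it is trivial. ∎

LEMMA 5.2. *For every scenario $\xi$ and every $r>0$, we have $\mathbf E[\rho(r;z^*(\xi),\xi)]\le Cr^2/\sigma$.*

*Proof.* We suppress $\xi$. Let $Z_0$ be the set where $\Gamma$ is not differentiable or $\mathcal J(z)\ne\{\nabla\Gamma(z)\}$. It has bounded complexity. It is null by Rademacher's theorem, (2.2) along coordinate lines, and Fubini's theorem.

For indices $i,j$ and $\theta\in[-1,1]$, let $Z_{ij\theta}$ be the union of $Z_0$ and the boundary of $\{z\notin Z_0:\ (\nabla\Gamma(z))_{ij}>\theta\}$. This is again a null set of bounded complexity.

Let $\mathcal B$ be the closed ball of radius $r$ about $z^*(\xi)$. If $\mathcal B$ misses $Z_{ij\theta}$, then by connectedness the $(i,j)$ entries of the matrices in $\mathcal J(\mathcal B)$ are either all greater than $\theta$ or all at most $\theta$. The oscillation of this entry is therefore at most the length of $\{\theta\in[-1,1]:\mathcal B\cap Z_{ij\theta}\ne\emptyset\}$.

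Integrating (2.2) along segments gives

$$\rho(r;z^*(\xi),\xi)\le r\operatorname{diam}\mathcal J(\mathcal B)\le r\sum_{i,j}\int_{-1}^1\mathbf 1\{\mathcal B\cap Z_{ij\theta}\ne\emptyset\}\,d\theta.$$

Take expectations and apply Lemma 5.1. ∎

We change only the schedule at the root. Starting from $z=0$ and $r_0$, call Cycle$(\text{root},r_j,\tau_j)$ for $j=0,1,\dots$, where

$$\ell_j=\log(\sigma/r_j),\qquad\tau_j=\begin{cases}2,&\ell_j<20,\\ \exp(\ell_j)/\ell_j^3,&\ell_j\ge20,\end{cases}\qquad r_{j+1}=r_j/\tau_j.\tag{5.2}$$

THEOREM 5.3. *Suppose that the unperturbed problem satisfies Assumption 2.1, and apply the schedule (5.2) to (5.1).*

*(i) Let $\varepsilon\le1/3$, and stop when $r_j\le\varepsilon$. Then $\|x-x^*\|_\infty\le\varepsilon$ for every realization of $a$, and the expected work is at most*
$$\log_2\log(1/\varepsilon)+C\log(2/\sigma).$$

*(ii) Suppose also that each $\hat G(\cdot,\xi)$ is piecewise affine and each $D_u$ is polyhedral. Stop instead when $Q=0$ in Step 2 at the root. Then the exact solution is found almost surely, with expected work at most*
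$$\log_2\log(3\nu)+C\log(2/\sigma).$$

*Proof.* All $\tau_j\ge2$, so Lemma 3.1 shows that every cycle is valid and that the error before cycle $j$ is at most $r_j$.

The first index $j_0$ with $\ell_{j_0}\ge20$ is at most $C\log(2/\sigma)$. By (3.7), each earlier cycle has bounded work. For $j\ge j_0$,
$$\ell_{j+1}=2\ell_j-3\log\ell_j\ge\tfrac32\ell_j.$$
Hence the product $\prod_{j\ge j_0}\big(1-3\log\ell_j/(2\ell_j)\big)$ is bounded below by a positive absolute constant. It follows that $\ell_j\ge2^{j-j_0}/C$.

The radii $r_j$ are deterministic. For $j\ge j_0$, (3.2) and Lemma 5.2 give
$$\mathbf E\pi_j\le C\tau_jr_j/\sigma=C\ell_j^{-3}.$$
Since $\log\tau_j\le\ell_j$, the expected work of Steps 3 and 4 in all these cycles is at most $C\sum_{j\ge j_0}\ell_j^{-2}\le C$. It remains to count the Newton steps at the root, each of which has work one.

(i) We have $r_j\le\varepsilon$ once $\ell_j\ge\log(1/\varepsilon)$. This happens by index $j_0+\log_2\log(1/\varepsilon)+C$.

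(ii) Here $\Gamma(\cdot,\xi)$ is piecewise affine. Let $Z_\xi$ be the union of the set $Z_0$ from Lemma 5.2 and the set of points near which $\Gamma(\cdot,\xi)$ is not affine. It is null and has bounded complexity.

Suppose that $\operatorname{dist}(z^*(\xi),Z_\xi)>r_j$ for every $\xi$. Then the remainder $R$ in the proof of Lemma 3.1 vanishes, and Step 1 of cycle $j$ returns $z^*$. By Lemma 5.1, the probability of continuing beyond cycle $j$ is therefore at most $C\nu\exp(-\ell_j)$.

From index $j_0+\log_2\log(3\nu)+C$ onward, this probability is at most $\exp(-\ell_j/2)$. These terms have a bounded sum, which proves (ii). ∎

## 6. Conclusions.

For $T$-stage SVIs satisfying Assumption 2.1, decomposition can converge globally and R-superlinearly, uniformly over all finite scenario trees. In the query model (1.4), the optimal number of rounds is asymptotic to $\log(1/\varepsilon)/\log^{(T)}(1/\varepsilon)$, so each additional stage adds one logarithm to the denominator. The optimal order of the work is the same for every horizon. NPSNA attains both bounds. After a random perturbation, the same cycles have the doubly logarithmic expected work associated with quadratic convergence.

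The worst-case results are asymptotic. Their lower-order terms depend on the horizon, the dimension, the condition number and the semialgebraic complexity. The thresholds in Algorithm 3.1 were chosen for the proof and have not been tested numerically. Merely monotone scenario mappings, inexact last stage solutions and constraints that couple different stages are not covered.

## REFERENCES

[1] A. Alphonse, C. Christof, M. Hintermüller, and I. P. A. Papadopoulos, *A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities*, arXiv:2409.19637, 2024.

[2] A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos, and C. Sirotenko, *LeAP-SSN: A semismooth Newton method with global convergence rates*, arXiv:2508.16468, 2025.

[3] J. Bolte, A. Daniilidis, and A. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009), pp. 5–19.

[4] E. L. Buscaglia, P. A. Lotito, and L. A. Parente, *An asymmetric inexact progressive decoupling algorithm for linkage monotone inclusions with applications to stochastic variational inequalities*, arXiv:2611.41470, 2026.

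[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[6] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math., 20 (2020), pp. 119–154.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[8] M. Hintermüller and M. Ulbrich, *A mesh-independence result for semismooth Newton methods*, Math. Program., 101 (2004), pp. 151–184.

[9] P. J. Lanzkron, D. J. Rose, and J. T. Wilkes, *An analysis of approximate nonlinear elimination*, SIAM J. Sci. Comput., 17 (1996), pp. 538–559.

[10] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[11] T. Radzik, *Newton's method for fractional combinatorial optimization*, in Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, pp. 659–669.

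[12] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

[13] R. T. Rockafellar and J. Sun, *Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging*, Math. Program., 174 (2019), pp. 453–471.

[14] R. T. Rockafellar and R. J.-B. Wets, *Stochastic variational inequalities: single-stage to multistage*, Math. Program., 165 (2017), pp. 331–360.

[15] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[16] M. C. Steinbach, *Tree-sparse convex programs*, Math. Methods Oper. Res., 56 (2002), pp. 347–376.

[17] X. Wang and X. Chen, *Solving two-stage stochastic variational inequalities by a hybrid projection semismooth Newton algorithm*, SIAM J. Sci. Comput., 45 (2023).

[18] R. Wongkew, *Volumes of tubular neighbourhoods of real algebraic varieties*, Pacific J. Math., 159 (1993), pp. 177–184.

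[19] M. Zhang, L. Yang, and J. Sun, *A variable-metric inexact progressive hedging algorithm with a lagged stopping criterion for multistage stochastic variational inequalities*, arXiv:2611.13547, 2026.
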